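\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\edge}{end}

\title{\bf Towards Understanding the Limits of Shortcut Connections:\\ A Sharp Prior Radius for Overlapping Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shortcut connections are widely credited with making residual networks easy to train. Liu et al.\ (2019) proved this for a two-layer convolutional network with non-overlapping patches: gradient descent, started at the average pooling shortcut, finds a global optimum whenever the teacher filter is within distance $1$ of the shortcut. We determine how much of this guarantee survives when patches overlap. For circular convolution with filter size $p$ and a stride $s$ dividing $p$, the largest distance that can be allowed is of exact order $s/p$. Below it, gradient descent recovers both layers in polynomial time. Above it, we construct teachers that defeat every stable step size schedule, including warmup. For the identity shortcut the exact order is $\sqrt{s/p}$. Bad filters are also common: with average pooling and alternating output weights, a random teacher filter at any fixed acute angle from the shortcut traps gradient descent with probability at least $1/2-o(1)$.
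\end{abstract}

\section{Introduction}

A Residual Network (ResNet, \citealp{he16a}) adds a fixed shortcut to each block, so that the trainable weights only have to learn a correction. This design made very deep convolutional networks trainable by first order methods. Experiments also show that the choice of shortcut matters, and that identity maps work best \citep{he16b}.

One line of theory explains the benefit by the closeness of the target to the shortcut. \citet{hardt} show that linear ResNets have no spurious critical points near the identity. \citet{liyuan} prove that stochastic gradient descent recovers a two-layer ReLU network with known output weights, if the hidden weights are close to the identity in spectral norm. For a different kind of shortcut, a learned linear map from input to output, \citet{zimmermann} show that spurious minima with nonnegative output weights disappear when the teacher has planar features and positive output weights.

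A second line studies a single convolutional filter $v\in\RR^p$ with trainable output weights $a\in\RR^k$,
\begin{align}\label{eq:net}
f(v,a,Z)=\sum_{j}a_j\,\sigma(Z_j^\top v),\qquad \norm v=1,
\end{align}
where $\sigma$ is the ReLU, the $Z_j$ are Gaussian patches, and labels come from a teacher $(v^*,a^*)$. For non-overlapping patches, \citet{du18} show that randomly initialized gradient descent (GD) can reach a spurious local optimum with constant probability. \citet{liu} write $v=u+w$, where $u=\one/\sqrt p$ is an average pooling shortcut, and assume the \emph{shortcut prior} $\norm{w^*}\le1$ for $w^*=v^*-u$. They prove that GD from $w=0$, with a step size warmup, then recovers every teacher in polynomial time. The radius of this prior does not depend on any dimension.

Their analysis needs independent patches, whereas the patches in practical ResNets overlap. We therefore ask:
\begin{center}
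\emph{How close to the shortcut must the teacher be when the patches overlap?}
\end{center}
We answer this up to absolute constants. Let $s$ be the stride and $m=p/s$ the number of patches that contain a given input coordinate. In the worst case over teachers and over $k$, the prior radius is
\[
\Theta(1/m)\ \text{ for the average pooling shortcut},\qquad \Theta(1/\sqrt m)\ \text{ for the identity shortcut}.
\]
The negative half holds for all \emph{stable} runs of GD, which essentially means that the loss never exceeds its initial value. The step sizes may be adaptive and may depend on the teacher. We also show that the radius $1$ of \citet{liu} fails for every $m\ge2$, and that at any fixed radius it fails for about half of all filters when $m$ is large.

The order $1/m$ is much smaller than the geometry of the neurons suggests. Adjacent average pooling neurons are at distance $\sqrt{2/m}$. In our example each student neuron thus starts far closer to its own teacher neuron than to any other, and GD still gives every output weight the wrong sign.

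Both halves come from decomposing the output weights into frequencies. At its weakest frequency, average pooling produces a feature of norm about $m^{-1/2}$. Because the filter is shared, a residual $w^*$ can change this feature by about $\sqrt m\norm{w^*}$. When the change is smaller than the feature, we show that every frequency pulls the filter towards the teacher. When it is larger, it can reverse the feature at the highest frequency. The output layer then learns the wrong sign, and a barrier in the loss prevents any later correction.

\medskip\noindent\textbf{Notations:} $\norm\cdot$ is the Euclidean norm of a vector and the $L^2$ norm of a random variable. For complex random variables, $\langle X,Y\rangle=\EE X\bar Y$. The all-ones vector is $\one$, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants that may change between lines; $c_0,c_1,C_0$ are fixed absolute constants.

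\section{Model and Algorithm}\label{sec:model}

\paragraph{Model.} Let $p=ms$ and $k\ge2m$. The input consists of independent blocks $x_j\sim N(0,I_s)$ indexed by $j\in\ZZ_k$. The patches are
\[
Z_j=(x_j,x_{j+1},\dots,x_{j+m-1})\in\RR^p,\qquad j\in\ZZ_k .
\]
This is convolution with stride $s$ and circular padding. The case $m=1$ is the non-overlapping model. We split a filter $v$ into blocks $v_{(0)},\dots,v_{(m-1)}\in\RR^s$, and put $v_{(i)}=0$ for all other integers $i$.

We treat a family of shortcuts at once. Fix a unit vector $\omega\in\RR^s$, a \emph{width} $q\in\{1,\dots,m\}$ and an offset $o\in\{0,\dots,m-q\}$. The shortcut $u$ has $u_{(i)}=\omega/\sqrt q$ for $o\le i<o+q$, and its other blocks vanish. \emph{Average pooling}, $u=\one/\sqrt p$, has $q=m$. The \emph{identity shortcut}, in which $u$ is a coordinate vector, has $q=1$.

The teacher is \eqref{eq:net} with a unit filter $v^*=u+w^*$ and output weights $a^*\ne0$. The student uses the filter $v=(u+w)/\norm{u+w}$, and the loss is
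\[
\cL(v,a)=\tfrac12\,\EE\big[f(v,a,Z)-f(v^*,a^*,Z)\big]^2 .
\]

\paragraph{GD with Normalization.} We use the algorithm of \citet{liu}, with step sizes that may vary in time. In terms of the unit vector $v_t=u+w_t$, it reads
\[
v_{t+1}=\frac{v_t-\eta_{w,t}\nabla_w\cL(v_t,a_t)}{\norm{v_t-\eta_{w,t}\nabla_w\cL(v_t,a_t)}},\qquad
a_{t+1}=a_t-\eta_{a,t}\nabla_a\cL(v_t,a_t).
\]
Here $\nabla_w\cL(v,a)$ is orthogonal to $v$. As in their work, the initialization is
\begin{align}\label{eq:init}
w_0=0,\qquad \norm{a_0}\le|\one^\top a^*|/\sqrt k .
\end{align}

\begin{definition}[Stable Run]
A run of GD is stable if $0<\eta_{a,t}\le1/m$, $\eta_{w,t}\ge0$ and $\cL(v_t,a_t)\le\cL(v_0,a_0)$ for all $t$.
\end{definition}
The loss need not decrease monotonically, and the ratio of the two step sizes is free. The bound on $\eta_{a,t}$ is mild, since the largest curvature in $a$ is at least $k/(2\pi)$.

\section{Convergence Analysis}

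Our main result locates the prior radius at $1/\sqrt{mq}$.

\begin{theorem}[Main Results]\label{thm:main}
There are absolute constants $c_0,C_0>0$ such that GD initialized by \eqref{eq:init} behaves as follows.

\noindent\textbf{Inside the radius} (Theorem \ref{thm:conv}). If $\norm{w^*}\le c_0/\sqrt{mq}$, then for every $a^*$ and $a_0$, a stable run with constant step sizes achieves
\[
\norm{w_t-w^*}+\norm{a_t-a^*}/\norm{a^*}\le\delta\qquad\text{for all }\delta\in(0,\tfrac12)\text{ and }t\ge Ckm^6\log(m/\delta).
\]

\noindent\textbf{Outside the radius} (Theorems \ref{thm:trap} and \ref{thm:inv}). Let $k$ be even, and let $q$ be odd or equal to $m$. For every $r\in[C_0/\sqrt{mq},1]$ there is a teacher with $\norm{w^*}\le r$ and $\norm{a^*}=1$ on which every stable run satisfies
\[
a_t^\top a^*<0\quad\text{and}\quad \cL(v_t,a_t)\ge c\,r^3\max\{1,\cL(v_0,a_0)\}\qquad\text{for all }t\ge1 .
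\]
\end{theorem}
For a constant radius $r$, a constant fraction of the initial loss therefore remains forever.

We begin with the decomposition into frequencies $\theta\in\frac{2\pi}k\ZZ_k$. For $F:\RR^p\to\RR$ and $\sigma_v(z)=\sigma(v^\top z)$, define
\[
[F]_\theta=\frac1{\sqrt k}\sum_je^{\ii j\theta}F(Z_j),\qquad \Phi_\theta(v)=[\sigma_v]_\theta,\qquad \hat a_\theta=\frac1{\sqrt k}\sum_je^{-\ii j\theta}a_j .
\]
Then $\sum_ja_jF(Z_j)=\sum_\theta\hat a_\theta[F]_\theta$. Different frequencies are orthogonal because the input is shift invariant, so
\begin{align}\label{eq:split}
2\cL(v,a)=\sum_\theta\norm{\hat a_\theta\Phi_\theta(v)-\hat a^*_\theta\Phi_\theta(v^*)}^2 .
\end{align}
The features $\Phi_\theta(v)$ never vanish (Proposition \ref{prop:unif}). Hence $\cL(v,\cdot)$ has a unique minimizer $\bar a(v)$, whose Fourier coefficients are $\gamma_\theta(v)\hat a^*_\theta$ with
\[
\gamma_\theta(v)=\langle\Phi_\theta(v^*),\Phi_\theta(v)\rangle/\norm{\Phi_\theta(v)}^2 .
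\]

\subsection{Inside the Radius: Converge to the Global Optimum}

Put $r_0=c_0/\sqrt{mq}$ and $\cN=\{v:\norm v=1,\ \norm{v-u}\le3r_0\}$.

\begin{theorem}[Convergence]\label{thm:conv}
Let $\norm{w^*}\le r_0$, $w_0=0$ and $\norm{a_0}\le\norm{a^*}$. Choose a constant $\eta_a\in(0,1/k]$ and any sequence $0\le\eta_{w,t}\le c_1\eta_a/(m^5\norm{a^*}^2)$. Then the run is stable, and
\[
\norm{w_t-w^*}+\frac{\norm{a_t-a^*}}{\norm{a^*}}\le Cm^3\exp\Big(-\frac{c\norm{a^*}^2}{\sqrt q}\sum_{i<t}\eta_{w,i}\Big).
\]
\end{theorem}
Condition \eqref{eq:init} implies $\norm{a_0}\le\norm{a^*}$. Taking the largest permitted step sizes gives the first part of Theorem \ref{thm:main}.

\begin{proof}[Proof Sketch]
Appendix \ref{app:conv} contains the full proof. We first show that no frequency is too weak, so that the optimal output weights stay close to those of the teacher.

\begin{lemma}\label{lem:feat}
For $v,v',v^*\in\cN$ and every $\theta$,
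\[
\norm{\Phi_\theta(v)}\ge\frac1{6\sqrt q},\qquad|\gamma_\theta(v)-1|\le\frac12,\qquad|\gamma_\theta(v)-\gamma_\theta(v')|\le9m\norm{v-v'} .
\]
\end{lemma}

For a unit vector $\xi\perp v$, let $D_{v,\xi}(z)=1\{v^\top z>0\}\,\xi^\top z$ be the derivative of $\sigma_v$ in direction $\xi$. The next lemma says that the output layer cannot imitate a change of the filter.

\begin{lemma}\label{lem:trans}
For $v\in\cN$, unit $\xi\perp v$, $\beta\in\mathbb C$ and every $\theta$, we have $\norm{[D_{v,\xi}]_\theta-\beta\Phi_\theta(v)}^2\ge c/\sqrt q$.
\end{lemma}

Linearizing one neuron over an angle $\phi$ leaves a squared error of order $\phi^3$. Adding these errors over overlapping patches would give $m\phi^3$, which is too large for the sharp radius. The errors, however, live on thin wedges that barely intersect.

\begin{lemma}\label{lem:rem}
Let $v\in\cN$ and $v^*=v\cos\phi+\xi\sin\phi$, with unit $\xi\perp v$ and $0\le\phi\le\pi/4$. Then $R=\sigma_{v^*}-\sigma_v-D_{v,\xi}\sin\phi$ satisfies $\norm{[R]_\theta}^2\le C(\phi^3+m\phi^4)$ for every $\theta$.
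\end{lemma}

These estimates give partial dissipativity, in the terminology of \citet{liu}, at the optimal output weights.

\begin{lemma}\label{lem:diss}
There is $\nu=c/\sqrt q\le1$ such that for $v,v^*\in\cN$,
\[
\langle-\nabla_w\cL(v,\bar a(v)),v^*-v\rangle\ge\nu\norm{a^*}^2\norm{v-v^*}^2 .
\]
\end{lemma}

Since $\eta_{w,t}$ is small, $a_t$ tracks $\bar a(v_t)$. A weighted sum of $\norm{v_t-v^*}$ and $\norm{a_t-\bar a(v_t)}$ then contracts at each step.
\end{proof}

\subsection{Outside the Radius: Trapped with the Wrong Sign}

In this subsection $k$ is even and $m\ge2$. Let $\chi\in\RR^k$ be the alternating unit vector, $\chi_j=(-1)^j/\sqrt k$. The feature $\Phi_\pi(v)=f(v,\chi,Z)$ is real, and we write
\[
\Gamma(v,v')=\EE\,\Phi_\pi(v)\Phi_\pi(v'),\qquad \edge(v)=\min\{\norm{v_{(0)}},\norm{v_{(m-1)}}\}.
\]
The quantity $\Gamma$ does not depend on $k$; see \eqref{eq:Gamma}.

\begin{definition}[Inverted Filter]
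A unit filter $v^*$ is inverted if $\Gamma(u,v^*)<0$ and $\edge(v^*)>0$.
\end{definition}
Without overlap, $\Gamma(u,v^*)<0$ would require an obtuse angle between $u$ and $v^*$. The condition $\edge(v^*)>0$ prevents the student from representing the teacher by a shifted filter.

With $\alpha=\chi^\top a$ and $\alpha^*=\chi^\top a^*>0$, define the \emph{trap}
\[
\cT=\big\{(v,a):\ \alpha<0,\ \ 2\cL(v,a)\le(\alpha^*)^2\,\Gamma(v^*,v^*)\big\}.
\]

\begin{theorem}[Failure]\label{thm:trap}
Let $v^*$ be inverted.
\begin{itemize}
\item[(a)] Let $a^*=\chi$, so that \eqref{eq:init} gives $a_0=0$. Every stable run satisfies $a_t^\top a^*<0$ and $\cL(v_t,a_t)\ge c\,\edge(v^*)^3$ for all $t\ge1$. All runs with $0<\eta_{a,t}\le1/k$ and $0\le\eta_{w,t}\le c/m^6$ are stable.
\item[(b)] There is $\varepsilon>0$, independent of $k$, with the following property. If the angle between $a^*$ and $\chi$ is less than $\varepsilon$, then $(u,\bar a(u))$ lies in the interior of $\cT$, and $\cT$ contains a spurious local optimum.
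\end{itemize}
\end{theorem}
Part (a) covers the two-stage schedule of \citet{liu}, whose step sizes are $O(1/k^2)$, once $k\ge Cm^3$. Part (b) shows that the trap is present for an open set of teachers.

\begin{proof}[Proof Sketch]
Appendix \ref{app:trap} contains the full proof. On the hyperplane $\alpha=0$, the student misses the whole highest frequency of the teacher. GD cannot cross this barrier from below.

\begin{lemma}\label{lem:stay}
If $(v_t,a_t)\in\cT$ and $0<\eta_{a,t}\le1/m$, then $\chi^\top a_{t+1}<0$.
\end{lemma}

It remains to show that no filter, however far from $u$, compensates for the wrong sign. For this we isolate the part of a neuron that depends on both end blocks of its patch. No other neuron sees both blocks.

\begin{lemma}\label{lem:floor}
For every teacher and every unit $v$, if $a^\top a^*\le0$ then $\cL(v,a)\ge c\,\edge(v^*)^3\norm{a^*}^2$.
\end{lemma}

Since $\Gamma(u,v^*)<0$, the first step of a stable run enters $\cT$, and the two lemmas apply from then on.
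\end{proof}

We finally show that inverted filters exist close to the shortcut, and that there are many of them.

\begin{theorem}[Inverted Filters]\label{thm:inv}\leavevmode
\begin{itemize}
\item[(a)] Let $q$ be odd or equal to $m$, and let $C_0/\sqrt{mq}\le r\le1$. There is an inverted filter with $\norm{w^*}\le r$, $\edge(v^*)\ge r/80$ and $\Gamma(v^*,v^*)\le C$.
\item[(b)] For average pooling and every $m\ge2$, there is an inverted filter with $\norm{w^*}<1$.
\item[(c)] For average pooling, fix $s$ and $\phi\in(0,\pi/2)$. Draw $v^*$ uniformly among the unit vectors at angle $\phi$ from $u$. The probability that $v^*$ is inverted tends to $1/2$ as $m\to\infty$.
\end{itemize}
\end{theorem}
The filter in (a) is the shortcut plus a faint alternating ripple, with larger entries at its two ends. The proof is in Appendix \ref{app:inv}. For $a^*=\chi$ we have $2\cL(v_0,a_0)=\Gamma(v^*,v^*)$, so Theorems \ref{thm:trap}(a) and \ref{thm:inv}(a) give the second part of Theorem \ref{thm:main}.

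\section{Numerical Example}

The failure already occurs for a filter of size three, where it can be checked by hand. Take $p=3$, $s=1$, $k=6$ and
\[
u=(1,1,1)/\sqrt3,\qquad v^*=(1,3,1)/\sqrt{11},\qquad a^*=(1,-1,1,-1,1,-1)/\sqrt6 .
\]
Then $\norm{w^*}\approx0.51$, well inside the shortcut prior. At stride $3$, the theorem of \citet{liu} guarantees recovery of these parameters.

At stride $1$, put $h=1/\sqrt{33}$. The correlations between $u$ and $v^*$ at lags $0,\pm1,\pm2$ are $5h,4h,h$. Let $K_0$ be the centered ReLU kernel of Appendix \ref{app:pre}. It is convex, vanishes at $0$, and has slope in $[\frac14,\frac12)$ on $[0,1)$. In particular $2K_0(h)\le K_0(2h)$, and \eqref{eq:Gamma} gives
\begin{align*}
\Gamma(u,v^*)&=K_0(5h)-2K_0(4h)+2K_0(h)\\
&\le\big[K_0(5h)-K_0(4h)\big]-\big[K_0(4h)-K_0(2h)\big]<\frac h2-\frac h2=0 .
\end{align*}
By Theorem \ref{thm:trap}, the loss of every stable run stays bounded away from zero.

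\section{Discussions}

\noindent\textbf{Choice of Shortcut}. Without overlap, rotation invariance makes all unit shortcuts equivalent. With overlap, the radius for the identity exceeds that for average pooling by a factor of order $\sqrt m$. This agrees with the empirical preference for identity maps, although our model has only two layers. We do not know whether some shortcut outside our family achieves a radius of larger order than $1/\sqrt m$.

\medskip\noindent\textbf{Step Size Warmup}. In \citet{liu}, warmup gives the output layer time to find the correct sign. For an inverted filter it has the opposite effect. With $\eta_w=0$ and a constant $\eta_a\le1/k$, GD converges to $(u,\bar a(u))$ from every $a_0$. By continuity, in the setting of Theorem \ref{thm:trap}(b), a long enough warmup with small enough $\eta_w$ ends in $\cT$. By Lemma \ref{lem:stay}, every stable run started there stays in $\cT$.

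\medskip\noindent\textbf{Without Padding}. The barrier does not rely on circular padding. An unpadded network with $k$ patches is a circular network with $k'=k+2m$ patches whose last $2m$ output weights are held at zero. Let $k$ be even, $v^*$ inverted, and $a^*$ the alternating unit vector on the first $k$ coordinates. Then $(\alpha^*)^2=k/k'$ and $\hat a^*_0=0$. With $\gamma=\Gamma(u,v^*)/\Gamma(u,u)$, \eqref{eq:split} and \eqref{eq:bounds} give
\[
2\cL(u,\gamma a^*)\le(\alpha^*)^2\big[\Gamma(v^*,v^*)-\gamma^2\Gamma(u,u)\big]+m(1+|\gamma|)^2(1-k/k').
\]
For large $k$ this is less than $(\alpha^*)^2\Gamma(v^*,v^*)$. By \eqref{eq:barrier}, the best feasible output weights at $v=u$ then have $\alpha<0$, and no continuous path of nonincreasing loss leaves $\cT$ from there.

\medskip\noindent\textbf{Related Work}. \citet{brutzkus} first showed that overlap can trap GD, using a filter of size two, fixed output weights and random initialization. \citet{dulee} and \citet{goel} learn overlapping filters with fixed output weights. \citet{dugoel} learn both layers by a specially designed algorithm when the stride exceeds half of the filter size. These three positive results allow non-Gaussian inputs. We know of no earlier sharp radius, and no earlier recovery guarantee for GD on both layers of \eqref{eq:net} at small stride.

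Several of our tools have precedents. The role of the sign of $a^\top a^*$ is due to \citet{du18}. Eliminating the linear layer is the variable projection of \citet{golub}. \citet{boursier} use it for ReLU networks, and also deduce from the decrease of the loss that an output weight keeps its sign. \citet{zhouge} separate nearby neurons by Hermite polynomials of high degree, and split the residual into a linear part and a wedge part. Lemmas \ref{lem:trans} and \ref{lem:rem} adapt these ideas to a shared filter. Lemma \ref{lem:floor} is related to the use of the unshared part of a patch by \citet{dugoel}, and to the spectral analysis of overlapping kernels by \citet{favero}.

\medskip\noindent\textbf{Limitations}. Our convergence proof uses circular padding, and its iteration count is not optimized. The counterexamples use output weights close to alternating, so they do not describe a typical $a^*$. They do not cover even widths $q<m$, or runs that are not stable. At the threshold, the lower bound on the loss is polynomially small in $m$, although $\norm{a_t-a^*}$ remains larger than $\norm{a^*}$.

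\newpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Preliminaries}\label{app:pre}

\paragraph{The kernel.} For standard Gaussians $X,Y$ with correlation $\rho$, \citet{cho} give
\[
K(\rho):=\EE\,\sigma(X)\sigma(Y)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{2\pi}.
\]
We put $K_0=K-K(0)$, and note that
\[
K'(\rho)=\frac14+\frac{\arcsin\rho}{2\pi}\in\Big[0,\frac12\Big],\qquad K''(\rho)=\frac1{2\pi\sqrt{1-\rho^2}} .
\]
Expand $\sigma=\sum_n\hat\sigma_nH_n$ in orthonormal Hermite polynomials, and let $\kappa_n=\hat\sigma_n^2$. Since $\EE H_n(X)H_n(Y)=\rho^n$, we have $K(\rho)=\sum_n\kappa_n\rho^n$. The binomial series of $K''$ gives
\begin{align}\label{eq:kappa}
\kappa_2=\frac1{4\pi},\qquad \kappa_n\ge cn^{-5/2}\quad\text{for even }n\ge2 .
\end{align}

\paragraph{Correlations between patches.} For $l\in\ZZ$, define $\rho_l(v,v')=\sum_iv_{(i)}^\top v'_{(i+l)}$ and $\rho_l(v)=\rho_l(v,v)$. These vanish for $|l|\ge m$, and $\rho_l(u)=(1-|l|/q)_+$. Since $k\ge2m$, we have $\EE(v^\top Z_l)(v'^\top Z_0)=\rho_l(v,v')$ for $|l|<m$, and all other patches are independent of $Z_0$. Shift invariance gives
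\[
\langle[F]_\theta,[G]_{\theta'}\rangle=1\{\theta=\theta'\}\sum_{l\in\ZZ_k}e^{\ii l\theta}\,\EE F(Z_l)G(Z_0).
\]
For $n\ge1$, the degree $n$ Hermite component of $\Phi_\theta(v)$ thus has squared norm $\kappa_n\sum_le^{\ii l\theta}\rho_l(v)^n$. For even $k$ we also obtain
\begin{align}\label{eq:Gamma}
\Gamma(v,v')=\sum_{l\in\ZZ}(-1)^lK_0\big(\rho_l(v,v')\big).
\end{align}
If $\theta\ne0$ or $F$ has mean zero, then $[F]_\theta$ has mean zero. In all cases,
\begin{align}\label{eq:var}
\Var[F]_\theta\le\sum_{|l|<m}|\Cov(F(Z_l),F(Z_0))|\le2m\Var F(Z_0).
\end{align}
For unit $v,v'$, the function $\sigma_v-\sigma_{v'}$ has mean zero and variance $2K(1)-2K(v^\top v')\le\norm{v-v'}^2/2$. The function $D_{v,\xi}$ has mean zero and variance $1/2$, and $\EE\sigma_v^2=1/2$. Therefore
\begin{equation}\label{eq:bounds}
\begin{gathered}
\norm{\Phi_\theta(v)-\Phi_\theta(v')}\le\sqrt m\norm{v-v'},\qquad\norm{[D_{v,\xi}]_\theta}\le\sqrt m,\\
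\Var\Phi_\theta(v)\le m,\qquad\norm{\Phi_\theta(v)}^2\le k/2 .
\end{gathered}
\end{equation}
The eigenvalues of $\nabla_a^2\cL$ are the numbers $\norm{\Phi_\theta(v)}^2$. For unit $\xi\perp v$, dominated convergence gives
\begin{align}\label{eq:grad}
\xi^\top\nabla_w\cL(v,a)=\EE\Big[\big(f(v,a,Z)-f(v^*,a^*,Z)\big)\sum_ja_jD_{v,\xi}(Z_j)\Big].
\end{align}

\begin{proposition}\label{prop:unif}
For every unit $v$ and every $\theta$, we have $\norm{\Phi_\theta(v)}^2\ge c/m^4$.
\end{proposition}
\begin{proof}
For $l\neq0$, the graph on $\{0,\dots,m-1\}$ that joins $i$ to $i+l$ is a union of paths. Its adjacency matrix has norm at most $2\cos\frac\pi{m+1}$. Hence $|\rho_l(v)|\le\sum_i\norm{v_{(i)}}\norm{v_{(i+l)}}\le\cos\frac\pi{m+1}$. For $n\ge Cm^2\log(2m)$ it follows that $\sum_{l\ne0}|\rho_l(v)|^n\le1/2$, so the degree $n$ component of $\Phi_\theta(v)$ has squared norm at least $\kappa_n/2$. Summing with \eqref{eq:kappa} gives $c(m^2\log2m)^{-3/2}\ge c/m^4$.
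\end{proof}

\begin{proposition}\label{prop:desc}
Suppose $\norm{a^*},\norm{a_t},\norm{a_{t+1}}\le B$, $0<\eta_{a,t}\le1/k$ and $0\le\eta_{w,t}\le c/(mB^2)$. Then $\cL(v_{t+1},a_{t+1})\le\cL(v_t,a_t)$.
\end{proposition}
\begin{proof}
Up to a constant, $\cL=\frac12a^\top G(v,v)a-a^\top G(v,v^*)a^*$, where $G(v,v')_{ij}=\EE\,\sigma_v(Z_i)\sigma_{v'}(Z_j)$. Move $v$ along a great circle at unit speed, and let $\rho$ be $\rho_l(v)$ or $\rho_l(v,v^*)$. This is a trigonometric polynomial with $|\rho|\le1$, $|\rho'|\le2$ and $|\rho''|\le4$. The functions $1\pm\rho$ are nonnegative, so Taylor's theorem gives $(\rho')^2\le8(1-|\rho|)$. Hence
\[
|(K\circ\rho)''|\le K''(\rho)(\rho')^2+K'(\rho)|\rho''|\le4\qquad\text{wherever }|\rho|<1 .
\]
Unless $\rho$ is constant, the remaining points are isolated. So $(K\circ\rho)'$ is bounded by $1$ and is $4$-Lipschitz. Fewer than $2m$ entries vary in each row or column of the two matrices, so their first two derivatives have norm at most $Cm$. Also $\norm{G(v,v)}\le k/2$.

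Put $y=a_{t+1}-a_t$ and $g=\nabla_w\cL(v_t,a_t)$. The angle between $v_t$ and $v_{t+1}$ is $\psi=\arctan(\eta_{w,t}\norm g)\le\eta_{w,t}\norm g$. Join the two iterates in unit time, moving $a$ along a segment and $v$ along a great circle. Along this path the loss has initial slope $-\norm y^2/\eta_{a,t}-\psi\norm g$. Almost everywhere, its second derivative is at most
\[
\tfrac k2\norm y^2+Cm(B\norm y\psi+B^2\psi^2)\le k\norm y^2+CmB^2\eta_{w,t}\psi\norm g,
\]
where we used $m\le k/2$. Integrating twice proves the claim.
\end{proof}

\section{Proof of Theoretical Results}

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}

We take $c_0\le1/100$ sufficiently small. The constants in Lemmas \ref{lem:trans} and \ref{lem:rem} do not depend on this choice. For $v\in\cN$ we have $|\rho_l(v)-\rho_l(u)|\le6r_0$. Since $r_0\le c_0/q$ and $r_0\le c_0/\sqrt m$,
\begin{align}\label{eq:sep}
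1-\rho_l(v)^2\ge\frac{|l|}{2q}\quad(0<|l|\le q),\qquad\rho_l(v)^2\le\frac{36c_0^2}m\quad(|l|>q).
\end{align}

\subsubsection{Proof of Lemma \ref{lem:feat}}
\begin{proof}
Let $S_n=\sum_{j=0}^{n-1}e^{\ii j\theta}$, so that $|S_n|^2=\sum_l(n-|l|)_+e^{\ii l\theta}$. Since $|S_n-S_{n-1}|=1$, we have $|S_n|^2+|S_{n-1}|^2\ge1/2$. Moreover,
\[
(q-|l|)_+^2=\sum_{n=1}^q\big[(n-|l|)_++(n-1-|l|)_+\big].
\]
Keeping only the degree two component of $\Phi_\theta(u)$, we obtain
\[
\norm{\Phi_\theta(u)}^2\ge\frac{\kappa_2}{q^2}\sum_{n=1}^q\big(|S_n|^2+|S_{n-1}|^2\big)\ge\frac1{8\pi q}.
\]
By \eqref{eq:bounds}, $\norm{\Phi_\theta(v)-\Phi_\theta(u)}\le3c_0/\sqrt q$, which gives the first claim. Likewise,
\[
\norm{\Phi_\theta(v^*)-\Phi_\theta(v)}\le6c_0/\sqrt q\le\tfrac12\norm{\Phi_\theta(v)},
\]
which gives the second. For the third, use the identity $\big\|X/\norm X^2-Y/\norm Y^2\big\|=\norm{X-Y}/(\norm X\norm Y)$:
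\[
|\gamma_\theta(v)-\gamma_\theta(v')|\le\frac{\norm{\Phi_\theta(v^*)}}{\norm{\Phi_\theta(v)}}\cdot\frac{\norm{\Phi_\theta(v)-\Phi_\theta(v')}}{\norm{\Phi_\theta(v')}}\le9\sqrt{mq}\,\norm{v-v'}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:trans}}
\begin{proof}
Fix $n\ge8$, and put $X_j=H_n(v^\top Z_j)$ and $Y_j=H_{n-1}(v^\top Z_j)\,\xi^\top Z_j$. For each $j$ this is an orthonormal pair. Since $H_n'=\sqrt nH_{n-1}$, the degree $n$ components of $\sigma_v(Z_j)$ and $D_{v,\xi}(Z_j)$ are $\hat\sigma_nX_j$ and $\sqrt n\hat\sigma_nY_j$.

Let $0<|l|<m$ and $\rho=\rho_l(v)$. We have $\EE X_lX_0=\rho^n$. Differentiating this identity along the sphere in each of the two filters gives
\begin{gather*}
\EE X_lY_0=\sqrt n\,\rho^{n-1}\rho_l(v,\xi),\qquad \EE Y_lX_0=\sqrt n\,\rho^{n-1}\rho_l(\xi,v),\\
\EE Y_lY_0=\rho^{n-1}\rho_l(\xi)+(n-1)\rho^{n-2}\rho_l(v,\xi)\rho_l(\xi,v).
\end{gather*}
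By Bessel's inequality, $\rho_l(v,\xi)^2$ and $\rho_l(\xi,v)^2$ are at most $1-\rho^2$. With $y=n(1-\rho^2)$, all four correlations are therefore bounded in absolute value by
\[
\epsilon_l:=|\rho|^{n-2}(1+y)\le\rho^2e^{-y/4}(1+y)\le8\rho^2e^{-y/8}.
\]
By \eqref{eq:sep},
\[
\sum_{0<|l|<m}\epsilon_l\le16\sum_{l\ge1}e^{-nl/(16q)}+576c_0^2\le\frac14\qquad\text{for }n\ge Cq .
\]
The Gram matrix of the $2k$ variables $X_j,Y_j$ then has unit diagonal and off-diagonal absolute row sums at most $1/2$. Its eigenvalues are at least $1/2$. So the degree $n$ component of $[D_{v,\xi}]_\theta-\beta\Phi_\theta(v)$ has squared norm at least $\kappa_n(n+|\beta|^2)/2$. Summing over even $n\ge Cq$ with \eqref{eq:kappa} gives $c/\sqrt q$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:rem}}
\begin{proof}
Let $Q(z)=\sigma_{v^*}(z)-1\{v^\top z>0\}\,v^{*\top}z$. Then $R=Q-(1-\cos\phi)\sigma_v$. Since $R$ has mean zero, $0\le\EE Q\le\phi^2$, and \eqref{eq:bounds} gives
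\[
\norm{[R]_\theta}^2\le2\Var[Q]_\theta+m\phi^4 .
\]
The function $Q$ vanishes unless $v^\top z$ and $v^{*\top}z$ differ in sign, in which case it equals $|v^{*\top}z|$. Therefore
\[
0\le Q(z)\le|\xi^\top z|\sin\phi\cdot1\{|v^\top z|\le|\xi^\top z|\tan\phi\}.
\]
As $v^\top Z_0$ and $\xi^\top Z_0$ are independent, $\EE Q^2\le C\phi^3$.

Now let $0<|l|<m$. Realize $v^\top Z_0$, $v^\top Z_l$, $\xi^\top Z_0$ and $\xi^\top Z_l$ as the inner products of $g\sim N(0,I_4)$ with unit vectors $n_1,\dots,n_4$. With $\hat g=g/\norm g$,
\[
Q(Z_0)Q(Z_l)\le\norm g^2\sin^2\phi\cdot1\{|n_1^\top\hat g|\le\tan\phi,\ |n_2^\top\hat g|\le\tan\phi\}.
\]
The vector $\hat g$ is independent of $\norm g$. It is uniform on the sphere in $\RR^4$, so its projection onto the plane of $n_1,n_2$ is uniform on the unit disc. The indicator confines this projection to a parallelogram of area $4\tan^2\phi/\sqrt{1-\rho_l(v)^2}$. Thus
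\[
|\Cov(Q(Z_l),Q(Z_0))|\le C\phi^4\big(1-\rho_l(v)^2\big)^{-1/2}.
\]
By \eqref{eq:sep}, $\sum_{0<|l|<m}(1-\rho_l(v)^2)^{-1/2}\le2\sum_{l=1}^q\sqrt{2q/l}+4m\le Cm$. The first inequality in \eqref{eq:var} finishes the proof.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:diss}}
\begin{proof}
Write $v^*=v\cos\phi+\xi\sin\phi$, where $\phi\le10r_0$. Let $P_\theta$ be the projection orthogonal to $\Phi_\theta(v)$, and put $W_\theta=P_\theta[D_{v,\xi}]_\theta\sin\phi$. Then
\[
\Phi_\theta(v^*)-\gamma_\theta(v)\Phi_\theta(v)=P_\theta\Phi_\theta(v^*)=W_\theta+P_\theta[R]_\theta .
\]
The component of $v^*-v$ orthogonal to $v$ is $\xi\sin\phi$. By \eqref{eq:grad} and Lemma \ref{lem:feat},
\begin{align*}
\langle-\nabla_w\cL(v,\bar a(v)),v^*-v\rangle
&=\sum_\theta|\hat a^*_\theta|^2\,\mathrm{Re}\Big(\overline{\gamma_\theta(v)}\,\langle W_\theta+P_\theta[R]_\theta,W_\theta\rangle\Big)\\
&\ge\sum_\theta|\hat a^*_\theta|^2\Big(\tfrac12\norm{W_\theta}^2-\tfrac32\norm{[R]_\theta}\norm{W_\theta}\Big).
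\end{align*}
Lemma \ref{lem:trans} gives $\norm{W_\theta}^2\ge c\phi^2/\sqrt q$. Lemma \ref{lem:rem} gives $\norm{[R]_\theta}^2\le C\phi^2(r_0+mr_0^2)\le Cc_0\phi^2/q$. For small $c_0$ we thus have $\norm{[R]_\theta}\le\norm{W_\theta}/6$, and each bracket is at least $\norm{W_\theta}^2/4$. The claim follows from $\phi\ge\norm{v-v^*}$ and Parseval's identity.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:conv}}
\begin{proof}
Dividing $a$ and $a^*$ by $\norm{a^*}$, and multiplying $\eta_{w,t}$ by $\norm{a^*}^2$, we may assume $\norm{a^*}=1$. Define
\[
d_t=\norm{v_t-v^*},\qquad\Delta_t=\norm{a_t-\bar a(v_t)},\qquad\lambda=\frac{c_0\nu}{100m^2},\qquad\Psi_t=d_t+\lambda\Delta_t .
\]
We show by induction that $\Psi_t\le1.1r_0$ and $\Delta_t\le3$. By Lemma \ref{lem:feat}, $\norm{\bar a(v)}\le3/2$ on $\cN$. Since $\lambda\le r_0/100$, both bounds hold at $t=0$. Assume them at time $t$, so that $v_t\in\cN$ and $\norm{a_t}\le9/2$. Write $\eta=\eta_{w,t}$. Below, $c_1$ is chosen small after $c_0$ has been fixed.

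\emph{The filter.} Let $g=\nabla_w\cL(v_t,a_t)$ and $\bar g=\nabla_w\cL(v_t,\bar a(v_t))$. The residual at $(v_t,\bar a(v_t))$ is no larger than the one at $(v_t,a^*)$, so its norm is at most $\sqrt m\,d_t$ by \eqref{eq:bounds}. Replacing $\bar a(v_t)$ by $a_t$ adds a term with standard deviation at most $\sqrt m\,\Delta_t$. The second factor in \eqref{eq:grad} is linear in $a$, has mean zero, and has norm at most $\sqrt m\norm a$. Hence
\[
\norm{\bar g}\le2md_t,\qquad\norm{g-\bar g}\le m(d_t+\norm{a_t})\Delta_t\le5m\Delta_t .
\]
By Lemma \ref{lem:diss} and $\eta\le\nu/(4m^2)$, we have $\norm{v_t-\eta\bar g-v^*}^2\le(1-\eta\nu)d_t^2$. Since $g\perp v_t$, the normalization is the projection onto the unit ball, which is nonexpansive. Therefore
\begin{align}\label{eq:d}
d_{t+1}\le(1-\eta\nu/2)d_t+5\eta m\Delta_t,\qquad\norm{v_{t+1}-v_t}\le\eta m(2d_t+5\Delta_t).
\end{align}
In particular, $d_{t+1}\le1.1r_0+15\eta m\le2r_0$, and so $v_{t+1}\in\cN$.

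\emph{The output weights.} We have $a_{t+1}-\bar a(v_t)=(I-\eta_a\nabla_a^2\cL)(a_t-\bar a(v_t))$, and the eigenvalues of $\nabla_a^2\cL$ lie in $[1/(36q),k/2]$. By Lemma \ref{lem:feat}, $\bar a$ is $9m$-Lipschitz on $\cN$. Thus
\begin{align}\label{eq:D}
\Delta_{t+1}\le\Big(1-\frac{\eta_a}{36q}\Big)\Delta_t+9\eta m^2(2d_t+5\Delta_t),
\end{align}
which is at most $3$ because $\eta\le c_1\eta_a/m^5$.

\emph{Contraction.} Combining \eqref{eq:d} and \eqref{eq:D} gives
\[
\Psi_{t+1}\le\Big(1-\frac{\eta\nu}2+18\eta m^2\lambda\Big)d_t+\Big(1-\frac{\eta_a}{36q}+45\eta m^2+\frac{5\eta m}\lambda\Big)\lambda\Delta_t\le\Big(1-\frac{\eta\nu}4\Big)\Psi_t .
\]
Here we used $18m^2\lambda\le\nu/4$, $m/\lambda\le Cm^{7/2}$ and $\eta_a/q\ge\eta m^4/c_1$. This closes the induction.

Since $\bar a(v^*)=a^*$, we have $\norm{a_t-a^*}\le\Delta_t+9md_t\le Cm^3\Psi_t$, and the stated rate follows. Proposition \ref{prop:desc} with $B=9/2$ shows that the run is stable.
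\end{proof}

\subsection{Proof of Theorem \ref{thm:trap}}\label{app:trap}

Keeping only the term $\theta=\pi$ in \eqref{eq:split} gives
\begin{align}\label{eq:barrier}
2\cL(v,a)\ge\norm{\alpha\Phi_\pi(v)-\alpha^*\Phi_\pi(v^*)}^2=\alpha^2\Gamma(v,v)-2\alpha\alpha^*\Gamma(v,v^*)+(\alpha^*)^2\Gamma(v^*,v^*).
\end{align}
The other terms do not involve $\alpha$. So $\alpha_t=\chi^\top a_t$ evolves by
\begin{align}\label{eq:alpha}
\alpha_{t+1}=\alpha_t-\eta_{a,t}\big(\alpha_t\Gamma(v_t,v_t)-\alpha^*\Gamma(v_t,v^*)\big).
\end{align}
Since $\Phi_\pi(v)$ has mean zero, \eqref{eq:bounds} shows that $|\Gamma|\le m$.

\subsubsection{Proof of Lemma \ref{lem:stay}}
\begin{proof}
On $\cT$, \eqref{eq:barrier} gives $\alpha_t^2\Gamma(v_t,v_t)\le2\alpha_t\alpha^*\Gamma(v_t,v^*)$. Dividing by $2\alpha_t<0$ yields $\alpha^*\Gamma(v_t,v^*)\le\alpha_t\Gamma(v_t,v_t)/2$. By \eqref{eq:alpha},
\[
\alpha_{t+1}\le\alpha_t\big(1-\eta_{a,t}\Gamma(v_t,v_t)/2\big)<0 .\qedhere
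\]
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:floor}}
\begin{proof}
Assume $b=\edge(v^*)>0$, and expand functions of the input in the product Hermite basis. Let $\Pi_j$ project onto the basis elements that depend only on $Z_j$, have even total degree, and have even positive degree in each of the blocks $x_j$ and $x_{j+m-1}$. Since $k\ge2m$, no other patch contains both blocks. So the $\Pi_j$ have orthogonal ranges, and $\Pi_j$ annihilates every function of $Z_i$ for $i\ne j$.

Put $J(v,v')=\langle\Pi_0\sigma_v(Z_0),\Pi_0\sigma_{v'}(Z_0)\rangle$. Bessel's inequality gives
\[
2\cL(v,a)\ge\norm a^2J(v,v)-2\,a^\top a^*J(v,v^*)+\norm{a^*}^2J(v^*,v^*).
\]
For a multi-index $\mu$ with $|\mu|=n$, the corresponding coefficient of $H_n(v^\top z)$ is $\sqrt{n!/\mu!}\,v^\mu$. Let $p_1,p_2,p_3$ be the contributions to $v^\top v'$ of the first block, the last block and the remaining blocks. The multinomial theorem gives
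\[
J(v,v')=\sum_{n\text{ even}}\kappa_n\sum_{\substack{n_1+n_2+n_3=n\\ n_1,n_2\ge2\text{ even}}}\binom n{n_1,n_2,n_3}p_1^{n_1}p_2^{n_2}p_3^{n_3}.
\]
All exponents are even, so $J\ge0$. As $a^\top a^*\le0$, it follows that $2\cL(v,a)\ge\norm{a^*}^2J(v^*,v^*)$.

For $v=v'=v^*$, the inner sum is a multinomial probability with $p_1,p_2\ge b^2$. For even $n$, the counts $n_1$ and $n_2$ are both even with probability
\[
\tfrac14\big[1+(1-2p_1)^n+(1-2p_2)^n+(1-2p_1-2p_2)^n\big]\ge\tfrac14 .
\]
Each of them is zero with probability at most $e^{-nb^2}$. The inner sum is thus at least $1/8$ for $n\ge3/b^2$, and \eqref{eq:kappa} gives $J(v^*,v^*)\ge cb^3$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:trap}}
\begin{proof}
(a) Here $\alpha^*=1$ and $2\cL(v_0,a_0)=\Gamma(v^*,v^*)$. Every iterate of a stable run therefore satisfies the loss condition in the definition of $\cT$. By \eqref{eq:alpha}, $\alpha_1=\eta_{a,0}\Gamma(u,v^*)<0$. Lemma \ref{lem:stay} and induction give $(v_t,a_t)\in\cT$ for all $t\ge1$. Lemma \ref{lem:floor} then bounds the loss from below.

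For the claim on small step sizes, note that $a_t=\alpha_t\chi$, since by \eqref{eq:split} all other Fourier coefficients stay at zero. Suppose $\cL(v_t,a_t)\le\cL(v_0,a_0)$. Then $|\alpha_t|\norm{\Phi_\pi(v_t)}\le2\norm{\Phi_\pi(v^*)}\le2\sqrt m$, and Proposition \ref{prop:unif} gives $\alpha_t^2\le Cm^5$. By \eqref{eq:alpha}, $|\alpha_{t+1}|\le|\alpha_t|+1$. Proposition \ref{prop:desc} with $B^2=Cm^5$ shows that the next step does not increase the loss. Stability follows by induction.

(b) We have $\chi^\top\bar a(u)=\alpha^*\Gamma(u,v^*)/\Gamma(u,u)<0$. In \eqref{eq:split}, choose the optimal coefficient at $\theta=\pi$ and the teacher's coefficients elsewhere. With \eqref{eq:bounds} this gives
\[
2\cL(u,\bar a(u))\le(\alpha^*)^2\Big[\Gamma(v^*,v^*)-\frac{\Gamma(u,v^*)^2}{\Gamma(u,u)}\Big]+m\norm{w^*}^2\big(\norm{a^*}^2-(\alpha^*)^2\big).
\]
If the angle between $a^*$ and $\chi$ is below a threshold independent of $k$, the right side is less than $(\alpha^*)^2\Gamma(v^*,v^*)$. So $(u,\bar a(u))$ is interior to $\cT$.

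The set $\{\alpha\le0,\ \cL\le\cL(u,\bar a(u))\}$ is compact by Proposition \ref{prop:unif}, and it avoids $\alpha=0$ by \eqref{eq:barrier}. A minimizer of $\cL$ on this set minimizes $\cL$ on the open set $\{\alpha<0\}$. It is therefore a local optimum in $\cT$. The middle expression in \eqref{eq:barrier} is twice the loss of the student $(v,\alpha\chi)$ for the teacher $(v^*,\alpha^*\chi)$. By Lemma \ref{lem:floor}, $\cL\ge c\,\edge(v^*)^3(\alpha^*)^2>0$ on $\cT$, so this local optimum is spurious.
\end{proof}

\subsection{Proof of Theorem \ref{thm:inv}}\label{app:inv}

\subsubsection{Proof of Part (a)}
\begin{proof}
Extend $K$ to $\rho>1$ by $K(\rho)=\rho/2$. It remains convex, nondecreasing and $\frac12$-Lipschitz. For any $N>0$, the sequence $y_l=K_0(\rho_l(u)/N)$, $l\ge0$, is convex and nonincreasing, and vanishes for $l\ge q$. The alternating series bound gives
\begin{align}\label{eq:base}
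\sum_{l\in\ZZ}(-1)^lK_0\big(\rho_l(u)/N\big)=\sum_{l\ge0}(-1)^l(y_l-y_{l+1})\le y_0-y_1\le\frac1{2qN}.
\end{align}

\emph{The construction.} Take $C_0=3200$, so that $m\ge3200$. Put $\epsilon=100/(m\sqrt q)$, so that $\epsilon\sqrt m\le r/32$. Choose $\varrho\in\{r/32,r/16\}$ with $|\varrho-q^{-1/2}|\ge r/64$. Set
\[
b_1=b_{m-1}=\varrho,\qquad b_i=\epsilon\quad(1<i<m-1),\qquad b_i=0\quad\text{for all other }i\in\ZZ .
\]
If $q$ is odd, let $\beta_i=(-1)^{i-o}b_i$. If $q=m$ is even, let $\beta_i=0$ for even $i$, $\beta_i=-b_i$ for odd $i\le m/2$, and $\beta_i=b_i$ for odd $i>m/2$. Define
\[
d_{(i)}=(\beta_{i+1}-\beta_i)\,\omega,\qquad N=\norm{u+d},\qquad v^*=(u+d)/N .
\]
Then $\norm d\le2(m\epsilon^2+2\varrho^2)^{1/2}\le r/4$. Hence $N\in[\frac34,\frac54]$ and $\norm{w^*}\le2\norm d\le r$. Each end block of $u+d$ has norm $\varrho$ or $|q^{-1/2}\pm\varrho|$, so $\edge(v^*)\ge r/80$. By telescoping,
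\[
N\rho_l(u,v^*)=\rho_l(u)+\zeta_l,\qquad\zeta_l=(\beta_{o+l+q}-\beta_{o+l})/\sqrt q .
\]

\emph{The sign for odd $q$.} Here $(-1)^l\zeta_l=-(b_{o+l+q}+b_{o+l})/\sqrt q\le0$ for every $l$. These numbers sum to at most $-2(m-1)\epsilon/\sqrt q\le-100/q$. Since $|\zeta_l|\le1/8$, all arguments of $K$ exceed $-1/2$, and there $K'\ge1/6$. Comparing \eqref{eq:Gamma} with \eqref{eq:base} term by term gives
\[
N\,\Gamma(u,v^*)\le\frac1{2q}-\frac{100}{6q}<0 .
\]

\emph{The sign for even $q=m$.} Here $o=0$ and $u^\top d=\zeta_0=0$, so $N\ge1$. An odd $i\in[1,m-1]$ affects only the two odd lags $i$ and $i-m$, where $\rho_l(u)$ equals $1-i/m$ and $i/m$. It raises the larger of these two values by $b_i/\sqrt m$ and lowers the smaller by the same amount. By convexity, and since $K''\ge1/(2\pi)$ on $(-1,1)$, the sum of the two kernel values increases by at least
\[
\frac{b_i}{N\sqrt m}\cdot\frac{|1-2i/m|}{2\pi N}.
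\]
Both values enter \eqref{eq:Gamma} with a minus sign. At least $m/10$ odd indices lie in $[1,m/4]$, and each has $b_i/\sqrt m\ge100/m^2$. Using \eqref{eq:base} and $N\le5/4$, we obtain
\[
N\,\Gamma(u,v^*)\le\frac1{2m}-\frac m{10}\cdot\frac{100}{5\pi m^2}=\frac1m\Big(\frac12-\frac2\pi\Big)<0 .
\]

\emph{The bound on $\Gamma(v^*,v^*)$.} We have $N^2\rho_l(v^*)=\rho_l(u)+\zeta_l+\zeta_{-l}+\rho_l(d)$. Let $B=\sum_i|\beta_i|\le101$. Then $\sum_l|\zeta_l|\le2B$ and $\sum_l|\rho_l(d)|\le4B^2$. The Lipschitz bound on $K$, and \eqref{eq:base} with $N^2$ in place of $N$, give $\Gamma(v^*,v^*)\le C$.
\end{proof}

\subsubsection{Proof of Part (b)}
For average pooling and a unit filter $v$, put
\[
y_i=\omega^\top v_{(i)},\qquad P_l=\frac1{\sqrt m}\sum_{i<l}y_i,\qquad\tau=P_m=u^\top v .
\]
For $0\le l<m$ we have $\rho_l(u,v)=\tau-P_l$ and $\rho_{l-m}(u,v)=P_l$. So \eqref{eq:Gamma} becomes
\begin{align}\label{eq:h}
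\Gamma(u,v)=\sum_{l=0}^{m-1}(-1)^lh(P_l),\qquad h(P)=K_0(\tau-P)+(-1)^mK_0(P).
\end{align}
\begin{proof}
Let $n=\lfloor m/2\rfloor$. Let $v$ have odd blocks $\omega/\sqrt n$ and even blocks zero. Then $\tau=\sqrt{n/m}>1/2$, which means $\norm{v-u}<1$. Also $P_{2i+1}=P_{2i}$, so the terms of \eqref{eq:h} cancel in pairs.

If $m$ is odd, only the last term remains, and $\Gamma(u,v)=h(\tau)=-K_0(\tau)<0$. If $m$ is even, replace $v_{(0)}$ by a small negative multiple of $\omega$ and renormalize. Only the first pair remains, so $\Gamma(u,v)=h(0)-h(P_1)$ with $P_1<0$. This is negative, because $h'(P)=K'(P)-K'(\tau-P)<0$ on $[P_1,0]$.

In both cases the inequalities are strict. They survive a small perturbation that makes both end blocks nonzero.
\end{proof}

\subsubsection{Proof of Part (c)}
\begin{proof}
Almost surely $\edge(v^*)>0$. We apply \eqref{eq:h} to $v=v^*$, with $\tau=\cos\phi$. We let $m\to\infty$ along one parity at a time, so that $h$ is a fixed function. It is smooth near $[0,\tau]$, and it is not constant on $[0,\tau]$ because $h'(0)<0$. Implicit constants may depend on $\phi$ and $s$.

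Write $v^*=\tau u+\xi\sin\phi$, where $\xi$ is the normalized projection of a standard Gaussian vector onto $u^\perp$. Kolmogorov's maximal inequality gives
\begin{align}\label{eq:path}
\max_l|P_l-\tau l/m|=O_P(m^{-1/2}).
\end{align}
With $n=\lfloor m/2\rfloor$, rearrange \eqref{eq:h} as
\[
\Gamma(u,v^*)=\sum_{i=0}^{n-1}\Big[\tfrac12h(P_{2i})+\tfrac12h(P_{2i+2})-h(P_{2i+1})\Big]+E .
\]
For even $m$, $E=\frac12(h(0)-h(\tau))=0$. For odd $m$, $h(0)=-h(\tau)$, so $E=\frac12(h(P_{m-1})-h(\tau))$ and $|E|\le|y_{m-1}|/\sqrt m$. The $y_i$ are exchangeable and $\sum_iy_i^2\le1$, so $E=O_P(1/m)$.

Let $M_i=(P_{2i}+P_{2i+2})/2$ and $z_i=(y_{2i}-y_{2i+1})/\sqrt2$, so that $P_{2i+1}=M_i+z_i/\sqrt{2m}$. By \eqref{eq:path}, with probability tending to one all $P_l$ lie in a fixed interval on which $h''$ is bounded. On this event, the $i$-th bracket equals $-h'(M_i)z_i/\sqrt{2m}$ up to an error $O((y_{2i}^2+y_{2i+1}^2)/m)$. Hence, with $G=(h'(M_i))_{i<n}$,
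\[
\sqrt{2m}\,\Gamma(u,v^*)=-G^\top z+O_P(m^{-1/2}).
\]
The $z_i$ are the coordinates of $v^*$ along $n$ orthonormal vectors in $u^\perp$. The $M_i$ depend only on the component of $v^*$ orthogonal to these vectors. By rotation invariance, $z/\norm z$ is uniform on the unit sphere of $\RR^n$ and independent of $(\norm z,G)$. Consequently $\sqrt n\,G^\top z/(\norm G\norm z)$ converges in law to $N(0,1)$. By the law of large numbers and \eqref{eq:path},
\[
\norm z^2\to\frac{\sin^2\phi}{2s}>0,\qquad\frac{\norm G^2}n\to\frac1\tau\int_0^\tau h'(P)^2\,dP>0
\]
in probability. So $\sqrt m\,\Gamma(u,v^*)$ converges in law to a centered Gaussian with positive variance, and the probability that it is negative tends to $1/2$.
\end{proof}

\end{document}
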